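\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\wh}{\widehat}
\newcommand{\Xb}{\overline{X}}

\begin{document}
\title{\textbf{\Large Fixed-Width Estimation of the Gini Index:\\ An Elementary Proof under Finite Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gini index is a standard summary of income inequality. Chattopadhyay and De gave a sequential rule for estimating it within a prescribed margin of error. They proved its asymptotic efficiency assuming a fourth moment and a negative moment of order greater than four. This article gives a short proof for the same rule that needs only a second moment. Their variance estimator never exceeds four times the squared sample coefficient of variation. The stopping rule therefore bounds the squared sum of the observations by a multiple of their sum of squares, and Wald's identity yields efficiency. Asymptotic consistency is proved under the same assumption. The only limit theorems for sums that are used are the classical strong law and central limit theorem.

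\medskip
\noindent\textbf{KeyWords:} Asymptotic efficiency, fixed-width confidence interval, Gini index, stopping rule, and Wald's identity.\\
\noindent\textbf{Classification:} 62L12, 62G05, 60G40 and 91B82.
\end{abstract}

\section{Introduction}

Comparisons of inequality between regions, or over time, usually rest on the Gini index. Let $X,X_1,X_2,\ldots$ be i.i.d.\ nonnegative incomes with distribution function $F$ and mean $\mu>0$. The index and its usual estimator are
\[
G_F=\frac{\Delta}{2\mu},\qquad \wh G_n=\frac{\wh\Delta_n}{2\Xb_n},
\]
where $\Xb_n$ is the sample mean,
\[
\Delta=E|X_1-X_2|\quad\text{and}\quad \wh\Delta_n=\binom n2^{-1}\sum_{i<j\le n}|X_i-X_j|.
\]
The number of households needed to estimate $G_F$ to a given accuracy depends on the unknown $F$, so it is natural to let the data decide when sampling ends.

Distribution-free rules of this kind go back to \citet{CR}, who estimated a mean and obtained efficiency under finite variance with the help of Wald's identity. \citet{Nadas} extended their theorem to proportional accuracy, where the sample coefficient of variation governs the rule. \citet{Sproule} treated a single U-statistic with a square-integrable kernel. The Gini index is a ratio, and its variance estimator has powers of $\Xb_n$ in the denominator. For this case \citet{CD} proposed a purely sequential rule and established its asymptotic efficiency and consistency.\footnote{All comparisons refer to the arXiv version of their article.} A companion article \citep{DC} studies minimum risk point estimation under higher positive and negative moments. For complex survey designs, with a different variance estimator, see \citet{SCH}.

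The efficiency proof of \citet{CD} shows that the supremum over $n$ of the variance estimator is integrable. It handles numerators and denominators separately, using maximal inequalities for reverse submartingales, a lemma on negative moments of $\Xb_n$, and a moment bound of \citet{SG} for the jackknife variance. Their coverage proof combines a bivariate limit theorem for U-statistics, uniform continuity in probability, and a Taylor expansion.

None of these tools is needed here. We clear the denominator before taking any expectation. Up to the time $N$ at which sampling stops, every sample satisfies
\[
(X_1+\cdots+X_n)^2\le 6a\,(X_1^2+\cdots+X_n^2),
\]
where $a$ is a constant of the order of the optimal sample size. Wald's identity then shows that $(X_1+\cdots+X_N)/a$ is bounded in $L^2$, and a second application of it gives the limit of $EN/a$.

The contribution is this reduction; the devices it calls on are classical. Bracketing the stopping time by the last two values of the estimator, and applying Wald's identity to a sum of squares, both come from \citet{CR}. For centered variables, the first time a squared sum exceeds a multiple of the sum of squares was studied by \citet{CPT}. Our coverage proof uses the decomposition of \citet{H48,H61}, the idea of \citet{Anscombe} of comparing a random sample size with a fixed one, and the second-moment calculation for stopped sums of \citet{CRT}. The required instances are all proved below.

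Section 2 sets up the problem. Section 3 describes the rule and states the theorems. Section 4 illustrates the assumptions, and Section 5 concludes. Proofs are in the appendix.

\section{Problem Statement and Optimal Sample Size}

Fix $\alpha\in(0,1)$ and let $z$ be the upper $\alpha/2$ quantile of the standard normal distribution. For a given $d>0$, the interval $(\wh G_n-d,\wh G_n+d)$ should cover $G_F$ with probability close to $1-\alpha$. Assume that $\mu_2=EX^2<\infty$, and put
\[
g(x)=E|x-X|,\quad \sigma^2=\operatorname{Var}X,\quad \sigma_1^2=\operatorname{Var}g(X),\quad \tau=E\{Xg(X)\}.
\]
These quantities are finite because $0\le g(x)\le x+\mu$ for $x\ge0$. The asymptotic variance of $\sqrt n\,(\wh G_n-G_F)$ is
\begin{equation}\label{xi}
\xi^2=\frac{\Delta^2\sigma^2}{4\mu^4}-\frac{\Delta\tau}{\mu^3}+\frac{\Delta^2}{\mu^2}+\frac{\sigma_1^2}{\mu^2}.
\end{equation}
If $\xi$ were known, the normal approximation would suggest the sample size
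\[
C=\lfloor a\xi^2\rfloor+1,\qquad\text{where } a=z^2/d^2 .
\]
Throughout we assume $\xi^2>0$. This assumption is implicit in \citet{CD}, whose proof divides by $\xi^2$. Section 4 shows that it cannot be dropped, and that it holds whenever the support of $F$ has at least three points.

\section{The Sequential Estimation Procedure}

For $n\ge3$, let $S_n^2$ be the sample variance with divisor $n-1$, and let
\[
w_{jn}=\frac1{n-1}\sum_{i=1}^n|X_i-X_j|,\qquad j=1,\ldots,n .
\]
The jackknife quantities of \citet{CD} are $W_{jn}=n\wh\Delta_n-(n-2)\wh\Delta_n^{(j)}$, where $\wh\Delta_n^{(j)}$ is computed without $X_j$. Pairs not containing $j$ cancel, so $W_{jn}=2w_{jn}$. Hence $\wh\Delta_n$, their estimator $\wh\tau_n$ of $\tau$, and the sample variance $s_{wn}^2$ of the $W_{jn}$ are given by
\begin{equation}\label{w}
\begin{gathered}
\wh\Delta_n=\frac1n\sum_{j=1}^n w_{jn},\qquad \wh\tau_n=\frac1n\sum_{j=1}^n X_jw_{jn},\\
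\frac{s_{wn}^2}{4}=\frac1{n-1}\Big(\sum_{j=1}^n w_{jn}^2-n\wh\Delta_n^2\Big).
\end{gathered}
\end{equation}
Their estimator of $\xi^2$ is
\begin{equation}\label{V}
V_n^2=\frac{\wh\Delta_n^2S_n^2}{4\Xb_n^4}-\frac{\wh\Delta_n\wh\tau_n}{\Xb_n^3}+\frac{\wh\Delta_n^2}{\Xb_n^2}+\frac{s_{wn}^2}{4\Xb_n^2}.
\end{equation}
We never use that $V_n^2$ is nonnegative. When $\Xb_n=0$ we set $\wh G_n=V_n^2=0$; any other convention would serve equally well. With pilot sample size $m=\max\{4,\lceil z/d\rceil\}$, their stopping rule is
\begin{equation}\label{rule}
N=N_d=\inf\{n\ge m:\ n\ge a(V_n^2+n^{-1})\}.
\end{equation}

\subsection{Implementation and Characteristics}

One observes $m$ incomes, adds further incomes one at a time until the inequality in \eqref{rule} holds, and reports $(\wh G_N-d,\wh G_N+d)$. The procedure has the following properties.

\begin{theorem}\label{t1}
Suppose that $EX^2<\infty$ and $\xi^2>0$. Then $N_d$ is almost surely finite for every $d>0$, and, as $d\downarrow0$,
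\begin{itemize}
\item[(i)] $N_d/C\to1$ almost surely;
\item[(ii)] $E(N_d/C)\to1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t2}
Under the same assumptions,
\[
P\big(\wh G_{N_d}-d<G_F<\wh G_{N_d}+d\big)\to1-\alpha\quad\text{as } d\downarrow0 .
\]
\end{theorem}

Theorem \ref{t1} is first-order asymptotic efficiency, and Theorem \ref{t2} is asymptotic consistency. They contain Theorems 1 and 2 of \citet{CD}. Both of those assume $EX^4<\infty$. The first also assumes $EX^{-\beta}<\infty$ with $\beta>4$ or, in a footnote, the integrability of three suprema. The moment condition used here cannot be weakened, since $\sigma^2$ appears in the definition of $C$.

\section{Examples}

The theorems apply to every gamma and log-normal distribution, and to Pareto distributions with tail index greater than $2$. They also allow a positive proportion of zero incomes. By contrast, a Pareto distribution with index in $(2,4]$ has no fourth moment. The gamma distribution with shape $2.649$, which is used in the simulations of \citet{CD}, has no negative moment of order four.

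To see when $\xi^2>0$, define
\begin{equation}\label{psi}
\psi(x)=g(x)-G_F\,x-\Delta/2 .
\end{equation}
Since $Eg(X)=\Delta$ and $G_F=\Delta/(2\mu)$, comparison with \eqref{xi} gives
\begin{equation}\label{psivar}
E\psi(X)=0,\qquad E\psi(X)^2=\sigma_1^2-2G_F(\tau-\mu\Delta)+G_F^2\sigma^2=\mu^2\xi^2 .
\end{equation}
The function $\psi$ is continuous and convex, with right derivative $2F-1-G_F$. If $\xi=0$, it vanishes on the support of $F$. Three support points $x_1<x_2<x_3$ would then force $\psi=0$ on $[x_1,x_3]$. Thus $F$ would be constant near $x_2$, a contradiction.

Two-point distributions can have $\xi=0$. If $P(X=1)=2/3$ and $P(X=4)=1/3$, then $\Delta=4/3$, $G_F=1/3$ and $\psi(1)=\psi(4)=0$. In this case $C=1$ while $N_d\ge m\to\infty$, so the conclusion of Theorem \ref{t1} fails. For constant $X$ the coverage probability is $1$, so the conclusion of Theorem \ref{t2} fails.

\section{Concluding Remarks}

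The rule of \citet{CD} is asymptotically efficient and consistent as soon as the asymptotic variance \eqref{xi} is well defined and positive. Small values of the sample mean cause no difficulty, because the proof never takes the expectation of its reciprocal. The argument also gives a bound for fixed $d$: by \eqref{wald} and \eqref{L2} below,
\[
EN_d\le \frac{6\mu_2}{\mu^2}\,\frac{z^2}{d^2}\qquad\text{for all } d\le z .
\]
The proof of Theorem \ref{t1} uses only two properties of $V_n^2$: it is strongly consistent, and it is at most a constant multiple of $S_n^2/\Xb_n^2$. It therefore applies to any other variance estimator for nonnegative data that has these properties.

\section{Appendix}

Write $A_n=\sum_{i\le n}X_i$ and $Q_n=\sum_{i\le n}X_i^2$, with $A_0=Q_0=0$. Nonnegativity and the Cauchy--Schwarz inequality give
\begin{equation}\label{AQ}
Q_n\le A_n^2\le nQ_n .
\end{equation}
If $T$ is a stopping time, the event $\{T\ge i\}$ is determined by $X_1,\ldots,X_{i-1}$. Taking expectations term by term in the nonnegative series $\sum_i X_iI(T\ge i)$ and $\sum_i X_i^2I(T\ge i)$ gives Wald's identity:
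\begin{equation}\label{wald}
EA_T=\mu\,ET,\qquad EQ_T=\mu_2\,ET .
\end{equation}

\begin{lemma}\label{l1}
If $EX^2<\infty$, then $V_n^2\to\xi^2$ almost surely.
\end{lemma}

\begin{proof}
For $x\ge0$ let
\[
g_n(x)=\frac1n\sum_{i=1}^n|x-X_i|=x+\Xb_n-\frac2n\sum_{i=1}^n\min(x,X_i).
\]
By the strong law, almost surely the nondecreasing functions $n^{-1}\sum_i\min(x,X_i)$ converge to $E\min(x,X)$ at every rational $x\ge0$ and at $x=\infty$. The limit is continuous on $[0,\infty]$, so the convergence is uniform. (This is P\'olya's argument: bracket $x$ in a finite grid on which the limit has small increments.) Hence $\varepsilon_n=\sup_{x\ge0}|g_n(x)-g(x)|\to0$ almost surely.

Now $w_{jn}=\frac n{n-1}\,g_n(X_j)$. Replacing $g_n$ by $g$ in the averages over $j$ of $g_n(X_j)$, $X_jg_n(X_j)$ and $g_n(X_j)^2$ changes them by at most $\varepsilon_n$, $\varepsilon_n\Xb_n$ and $\varepsilon_n(\varepsilon_n+2\Xb_n+2\mu)$, respectively. So \eqref{w} and the strong law give $\wh\Delta_n\to\Delta$, $\wh\tau_n\to\tau$ and $s_{wn}^2/4\to Eg(X)^2-\Delta^2=\sigma_1^2$ almost surely. Also $\Xb_n\to\mu>0$ and $S_n^2\to\sigma^2$. Substitute these limits in \eqref{V}.
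\end{proof}

\begin{lemma}\label{l2}
If $n\ge3$ and $A_n>0$, then $V_n^2\le4S_n^2/\Xb_n^2\le4nQ_n/A_n^2$.
\end{lemma}

\begin{proof}
Since $|x-y|\le x+y$ for $x,y\ge0$, we have $0\le\wh G_n\le1$. By the Cauchy--Schwarz inequality,
\[
\sum_j w_{jn}^2\le\frac1{n-1}\sum_j\sum_{i\ne j}(X_i-X_j)^2=2nS_n^2 .
\]
Hence \eqref{w} and \eqref{V} give
\[
\Xb_n^2V_n^2=\wh G_n^2S_n^2-2\wh G_n\wh\tau_n+\frac{\sum_jw_{jn}^2-\wh\Delta_n^2}{n-1}
\le S_n^2+\frac{2n}{n-1}S_n^2\le4S_n^2 .
\]
Finally, $S_n^2=(Q_n-A_n^2/n)/(n-1)\le Q_n/n$ by \eqref{AQ}.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\emph{(i)} Fix a sample path on which $v_n:=V_n^2+n^{-1}\to\xi^2$; by Lemma \ref{l1}, almost every path qualifies. Then $N<\infty$ for every $d$, and $N\ge m\to\infty$ as $d\downarrow0$. Since $N/a\ge v_N\to\xi^2>0$ while $m/a\to0$, we have $N>m$ for all small $d$. For such $d$, the rule \eqref{rule} gives
\[
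v_N\le N/a<v_{N-1}+1/a .
\]
Thus $N/a\to\xi^2$. As $C/a\to\xi^2$ too, $N/C\to1$.

\medskip
\noindent\emph{(ii)} Let $d\le z$, so that $a\ge1$. We first check that
\begin{equation}\label{before}
A_n^2\le5aQ_n\qquad\text{for } 0\le n<N .
\end{equation}
This is trivial if $A_n=0$. If $n<m$, then $n\le\max\{3,\sqrt a\}\le5a$ and \eqref{AQ} applies. In the remaining case the rule has declined to stop at $n$, so Lemma \ref{l2} and \eqref{AQ} give
\[
n<a(V_n^2+1)\le5a\,nQ_n/A_n^2,
\]
which proves \eqref{before}. The Cauchy--Schwarz inequality takes care of the last observation: for $1\le n\le N$,
\[
A_n^2\le\big(\sqrt{5a}\,\sqrt{Q_{n-1}}+X_n\big)^2\le(5a+1)(Q_{n-1}+X_n^2)\le6aQ_n .
\]

Apply this at $T=\min(N,k)$, where $k\ge1$ is an integer. By \eqref{wald},
\[
EA_T^2\le6a\,EQ_T=\frac{6a\mu_2}{\mu}\,EA_T\le\frac{6a\mu_2}{\mu}\,(EA_T^2)^{1/2}.
\]
The left side is finite because $A_T\le A_k$. Cancelling and letting $k\to\infty$, we obtain by monotone convergence
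\begin{equation}\label{L2}
(EA_N^2)^{1/2}\le6a\mu_2/\mu .
\end{equation}
Since $C>a\xi^2$, the family $\{A_N/C:\ d\le z\}$ is bounded in $L^2$, and hence uniformly integrable. By (i) and the strong law, $A_N/C=\Xb_N\,N/C\to\mu$ almost surely. Using \eqref{wald} once more,
\[
E(N/C)=\mu^{-1}E(A_N/C)\to1 .
\]
This proves Theorem \ref{t1}. \qed

\subsection{Proof of Theorem \ref{t2}}

Let $h(x,y)=|x-y|-g(x)-g(y)+\Delta$. This kernel is symmetric, $Eh(x,X)=0$ for every $x$, and $\kappa=Eh(X_1,X_2)^2<\infty$. With $\psi$ as in \eqref{psi}, put
\[
L_n=\sum_{j\le n}\psi(X_j),\qquad D_j=\sum_{i<j}h(X_i,X_j),\qquad M_n=\sum_{j\le n}D_j .
\]
We have
\[
A_n\wh G_n=\frac1{n-1}\sum_{i<j\le n}|X_i-X_j|=\frac{M_n}{n-1}+\sum_{j\le n}\Big(g(X_j)-\frac\Delta2\Big),
\]
and subtracting $G_FA_n$ gives the exact identity
\begin{equation}\label{exact}
A_n(\wh G_n-G_F)=L_n+\frac{M_n}{n-1}.
\end{equation}

Let $T=\min(N,2C)$. By Theorem \ref{t1}(i), $P(T=N)\to1$, and $E|T/C-1|\to0$ by bounded convergence. Write
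\[
L_T-L_C=\sum_{j\le2C}\psi(X_j)\{I(T\ge j)-I(C\ge j)\},\qquad M_T=\sum_{j\le2C}D_j\,I(T\ge j).
\]
Given $X_1,\ldots,X_{j-1}$, the indicators in the $j$th terms are fixed, and both $\psi(X_j)$ and $D_j$ have mean zero. The terms of each sum are therefore orthogonal. Moreover $ED_j^2=(j-1)\kappa$, because the summands of $D_j$ are independent and centered given $X_j$. Together with \eqref{psivar}, this gives
\[
E(L_T-L_C)^2=\mu^2\xi^2\,E|T-C|=o(C),\qquad EM_T^2\le\sum_{j\le2C}(j-1)\kappa\le2\kappa C^2 .
\]
Consequently $L_N=L_C+o_P(\sqrt C)$ and $M_N/(N-1)=O_P(1)$, and \eqref{exact} becomes
\[
\frac{A_N}{C}\,\sqrt C\,(\wh G_N-G_F)=\frac{L_C}{\sqrt C}+o_P(1).
\]
Here $A_N/C\to\mu$ almost surely. By the classical central limit theorem, $L_C/\sqrt C$ converges in law to $\mathcal N(0,\mu^2\xi^2)$. Slutsky's theorem now shows that $\sqrt C\,(\wh G_N-G_F)$ converges in law to $\mathcal N(0,\xi^2)$. Since $d\sqrt C\to z\xi$, we conclude that $P(|\wh G_N-G_F|<d)\to1-\alpha$. \qed

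\end{document}
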